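\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rmrk}[theorem]{Remark}
\newtheorem{prpstn}[theorem]{Proposition}
\newtheorem{crllr}[theorem]{Corollary}
\newtheorem{lmm}[theorem]{Lemma}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short convergence proof for a weak greedy algorithm\\ with quasi-optimal low-rank corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Billaud-Friess, Nouy and Zahm for a greedy algorithm whose corrections are quasi-best approximations in a symmetric cone with dense span in a Hilbert space, such as a set of low-rank tensors. The theorem states that the algorithm converges if the positive parameters $\mu_m$ measuring the quality of the corrections are non-increasing and satisfy $\sum_m \mu_m^2/m=\infty$. The proof bounds one scalar sequence from below and from above, and then sums by parts. It uses no Cauchy sequence argument, no weak convergence, no subsequence and no Hardy inequality. A separate example shows that, for general cones, the divergence condition cannot be weakened.
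\end{abstract}

\section*{Introduction}

Greedy algorithms are a standard tool for approximating the solution $u$ of an equation posed in a Hilbert tensor space $X$. They add to the current approximation $u_{m-1}$ a correction taken from a small subset $\Sc_X$, for instance the set of rank-one tensors. An optimal correction is rarely computable. Billaud-Friess, Nouy and Zahm \cite{BNZ} therefore designed a minimal residual method aiming at corrections $\widetilde w_m\in\Sc_X$ such that
$$
\Vert u-u_{m-1}-\widetilde w_m\Vert\le(1+\gamma_m)\inf_{w\in\Sc_X}\Vert u-u_{m-1}-w\Vert .
$$
For $\gamma_m$ small enough, such a correction achieves at least a fraction $\mu_m^2>0$ of the best possible decrease of the squared error. Their convergence theorem \cite[Proposition 6.5]{BNZ} asserts that $u_m\to u$ if $\Sc_X$ is a weakly closed symmetric cone with dense span, $\{\mu_m\}$ is non-increasing, and $\sum_m\mu_m^2/m=\infty$.

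\medskip
The proof in \cite{BNZ} follows the scheme introduced by Jones \cite{Jones} and extended to weak greedy algorithms by Temlyakov \cite{Tem2000} (see \cite{GN,GL} for other versions with inexact coefficients). Two lemmas compare the computed corrections with the optimal ones, and a proposition shows that $u$ is the only possible limit. The existence of a limit is then obtained from two results of \cite{Tem2011}. The first one (Lemma 2.7), which rests on Hardy's inequality, selects a subsequence along which certain cross terms tend to zero. The second one (Lemma 2.8) turns this into a Cauchy property. For exact corrections, the Cauchy argument can be replaced by a weak convergence argument \cite{CEL,FN}. That approach still selects a subsequence, and for $\mu_m\to0$ this selection is the step for which Hardy's inequality is used.

\medskip
In this paper, we prove the theorem without these steps and without quoting any auxiliary result. Let $s_m^2$ be the best possible decrease of the squared error at step $m$. We observe that if the error is non-increasing and does not tend to zero, then $s_1^2+\dots+s_m^2$ grows at least like a multiple of the harmonic sum, \emph{however the corrections are chosen in $\Sc_X$}. The weights $\mu_m^2$ are inserted only at the end, by a summation by parts, and this contradicts the bound $\sum_m\mu_m^2s_m^2\le\Vert u\Vert^2$.

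The observation comes from an auxiliary sequence $b_m$ which bounds the accumulated size of the corrections. This device is due to DeVore and Temlyakov \cite{DT}. Together with a multiplicative estimate of its growth, it is the usual way to obtain convergence rates for targets in the convex hull of a dictionary (see \cite{ST} for a recent account). The lower bound on $s_m$ that we use is of the same type as \cite[Lemma 3.1]{Tem2012}, and the squaring of partial sums also appears in Novikov's study of the classical weak greedy algorithm \cite[Lemma 4.3]{Nov}. Our contribution is to combine these elementary estimates into a logarithmic bound free of the $\mu_m$, which gives the whole theorem for an arbitrary target $u$.

\medskip
The paper is organized in three short parts. Section \ref{sec:framework} fixes the setting. Section \ref{sec:greedy} describes the algorithm and proves its convergence. Section \ref{sec:example}, which is not needed for the proof, shows by an example that the condition on $\{\mu_m\}$ is sharp for general cones.

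\section{Functional framework}\label{sec:framework}

\subsection{Notations and assumptions}

Let $X\ne\{0\}$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\Vert\cdot\Vert$. Throughout the paper, $\Sc_X\subset X$ is a symmetric cone with dense span:
\begin{equation}\label{eq:cone}
\lambda\Sc_X\subset\Sc_X\quad\text{for all }\lambda\in\xR,
\qquad
\overline{\mathrm{span}(\Sc_X)}=X .
\end{equation}
In a Hilbert tensor space, this covers the canonical, Tucker and hierarchical low-rank formats. In \cite{BNZ}, $\Sc_X$ is also assumed to be weakly closed, so that best approximations exist. We work with infima and do not need this assumption.

\subsection{Best approximation error}

For $f\in X$, let
$$
\sigma(f)=\sup_{z\in\Sc_X\setminus\{0\}}\frac{|\langle f,z\rangle|}{\Vert z\Vert}.
$$
By density, $\sigma(f)>0$ when $f\neq0$. The set $\Sc_X$ is a union of lines $\xR z$, and the squared distance from $f$ to such a line is $\Vert f\Vert^2-\langle f,z\rangle^2/\Vert z\Vert^2$. Therefore
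\begin{equation}\label{eq:dist}
\dist(f,\Sc_X)^2=\Vert f\Vert^2-\sigma(f)^2 .
\end{equation}

\section{Greedy algorithm}\label{sec:greedy}

\subsection{Quasi-optimal corrections}

Let $u\in X$ and $u_0=0$. For $m\ge1$, the algorithm of \cite{BNZ} sets $u_m=u_{m-1}+\widetilde w_m$, with $\widetilde w_m\in\Sc_X$ chosen so that the errors $f_m=u-u_m$ satisfy
\begin{equation}\label{eq:quasi}
\Vert f_m\Vert\le(1+\gamma_m)\dist(f_{m-1},\Sc_X),
\end{equation}
where $\gamma_m\ge0$. If some $f_m$ vanishes, so do all the following ones, and there is nothing to prove. We exclude this case and define, as in \cite{BNZ},
\begin{equation}\label{eq:mu}
\alpha_m=\frac{\dist(f_{m-1},\Sc_X)}{\Vert f_{m-1}\Vert}\in[0,1),
\qquad
\mu_m^2=\frac{1-(1+\gamma_m)^2\alpha_m^2}{1-\alpha_m^2}.
\end{equation}
This defines $\mu_m\in(0,1]$ under the condition
\begin{equation}\label{eq:ass}
(1+\gamma_m)\alpha_m<1\quad\text{for all }m\ge1 .
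\end{equation}

\begin{rmrk}
In \cite{BNZ}, the correction is computed by an inner iteration with target $f=f_{m-1}$. Each inner iterate $w^{k+1}\in\Sc_X$ satisfies $\Vert w^{k+1}-z^k\Vert\le\eta\dist(z^k,\Sc_X)$ for a point $z^k$ such that $\Vert z^k-f\Vert\le\delta\Vert w^k-f\Vert$. The triangle inequality gives
$$
\Vert w^{k+1}-f\Vert\le\eta\dist(f,\Sc_X)+(1+\eta)\delta\,\Vert w^k-f\Vert ,
$$
which is iterated in \cite[Proposition 4.3]{BNZ} for $(1+\eta)\delta<1$. We leave this part of their analysis unchanged. What follows does not depend on how \eqref{eq:quasi} is achieved.
\end{rmrk}

\subsection{Convergence analysis}

We write $s_m=\sigma(f_{m-1})$ and begin with two inequalities concerning a single step.

\begin{lmm}\label{lem:step}
Under condition \eqref{eq:ass}, we have for all $m\ge1$
\begin{equation}\label{eq:step}
\mu_m^2s_m^2\le\Vert f_{m-1}\Vert^2-\Vert f_m\Vert^2
\qquad\text{and}\qquad
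\Vert\widetilde w_m\Vert\le2s_m .
\end{equation}
\end{lmm}

\begin{proof}
By \eqref{eq:dist}, $s_m^2=(1-\alpha_m^2)\Vert f_{m-1}\Vert^2$, so the first inequality is the square of \eqref{eq:quasi} rearranged. It implies $\Vert f_{m-1}-\widetilde w_m\Vert\le\Vert f_{m-1}\Vert$, whence $\Vert\widetilde w_m\Vert^2\le2\langle f_{m-1},\widetilde w_m\rangle\le2s_m\Vert\widetilde w_m\Vert$.
\end{proof}

We can now prove the convergence theorem \cite[Proposition 6.5]{BNZ}.

\begin{prpstn}\label{prop:main}
Suppose that \eqref{eq:cone} and \eqref{eq:ass} hold, that $\{\mu_m\}_{m\ge1}$ is non-increasing, and that
\begin{equation}\label{eq:div}
\sum_{m=1}^\infty\frac{\mu_m^2}{m}=\infty .
\end{equation}
Then $\Vert u-u_m\Vert\to0$.
\end{prpstn}

\begin{proof}
By \eqref{eq:step}, $\Vert f_m\Vert$ is non-increasing. Suppose that its limit is positive. Multiplying $u$ and all the $\widetilde w_m$ by the same constant, which does not change $\alpha_m$ or $\mu_m$, we may assume that $\Vert f_m\Vert\ge2$ for all $m$. Choose a finite sum $v=\sum_jz_j$ of elements of $\Sc_X$ with $\Vert u-v\Vert\le1$, and set
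$$
b_0=\sum_j\Vert z_j\Vert>0,\qquad b_m=b_{m-1}+2s_m .
$$
By \eqref{eq:step}, $v-u_{m-1}$ is a sum of elements of $\Sc_X$ whose norms add up to at most $b_{m-1}$. It also equals $f_{m-1}-(u-v)$. Hence
\begin{equation}\label{eq:key}
s_mb_{m-1}\ge\langle f_{m-1},v-u_{m-1}\rangle\ge\Vert f_{m-1}\Vert^2-\Vert f_{m-1}\Vert\ge2 .
\end{equation}
This inequality bounds the growth of $b_m$ on both sides:
$$
b_m^2\ge b_{m-1}^2+4s_mb_{m-1}\ge b_{m-1}^2+8,
\qquad
\frac{b_m}{b_{m-1}}=1+\frac{2s_m}{b_{m-1}}\le1+s_m^2\le e^{s_m^2}.
$$
Consequently, for all $m\ge1$,
\begin{equation}\label{eq:log}
\sum_{i=1}^m\frac1i\le\log(8m)\le2\log b_m\le2\log b_0+2\sum_{i=1}^ms_i^2 .
\end{equation}
Fix $M\ge1$. Multiply \eqref{eq:log} by $\mu_m^2-\mu_{m+1}^2\ge0$ for $m<M$ and by $\mu_M^2$ for $m=M$, and add. The multipliers with $i\le m\le M$ sum to $\mu_i^2$, so that
\begin{equation}\label{eq:final}
\sum_{i=1}^M\frac{\mu_i^2}{i}
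\le2\mu_1^2\log b_0+2\sum_{i=1}^M\mu_i^2s_i^2
\le2\mu_1^2\log b_0+2\Vert u\Vert^2,
\end{equation}
where the last inequality follows by telescoping \eqref{eq:step}. The right-hand side does not depend on $M$, which contradicts \eqref{eq:div}.
\end{proof}

\paragraph{\it Comments}
The proof also bounds the number of iterations. Inequality \eqref{eq:final} requires $\Vert f_m\Vert\ge2$ only for $m<M$. Undoing the normalization, we obtain the following under the assumptions of Proposition \ref{prop:main}. If $u$ lies within $\varepsilon>0$ of a finite sum of elements of $\Sc_X$ whose norms add up to $L>0$, then
$$
\Vert u-u_M\Vert<2\varepsilon
\qquad\text{as soon as}\qquad
\sum_{m=1}^M\frac{\mu_m^2}{m}>2\mu_1^2\log\frac L\varepsilon+\frac{2\Vert u\Vert^2}{\varepsilon^2}.
$$

Moreover, the definition of $\mu_m$ enters only through \eqref{eq:step}, which remains true if $\mu_m$ is replaced by a smaller nonnegative number. It is therefore enough that $\{\mu_m\}$ have a nonnegative non-increasing minorant satisfying \eqref{eq:div}. This gives the practical criterion of \cite[Corollary 6.6]{BNZ}, in which $\{\mu_m\}$ need not be monotone.

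\begin{crllr}
Let $\widetilde\alpha_m=\Vert f_m\Vert/\Vert f_{m-1}\Vert$. Suppose that \eqref{eq:cone} holds and that, for some $\epsilon\in(0,1)$,
$$
\widetilde\alpha_m^2\le\frac{1-\epsilon}{(1+\gamma_m)^2-\epsilon}\quad\text{for all }m\ge1 .
$$
Then $\Vert u-u_m\Vert\to0$.
\end{crllr}

\begin{proof}
As in \cite{BNZ}, $\alpha_m\le\widetilde\alpha_m$ yields $1-(1+\gamma_m)^2\alpha_m^2\ge\epsilon(1-\alpha_m^2)>0$. Thus \eqref{eq:ass} holds, and the constant $\sqrt\epsilon$ is a minorant of $\{\mu_m\}$.
\end{proof}

\section{An example of non-convergence}\label{sec:example}

For the classical weak greedy algorithm with a non-increasing weakness sequence $\{t_m\}$, convergence is guaranteed exactly when $\sum_mt_m/m=\infty$ \cite{Tem2000,LT}. That algorithm satisfies \eqref{eq:step} with $t_m$ in place of $\mu_m$, so one may ask whether the square in \eqref{eq:div} is an artifact of the proof. It is not. In the spirit of the counterexample of \cite{LT}, we build the approximating set together with the errors. The resulting cone is not one of the usual tensor formats.

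\begin{prpstn}
Let $\mu_m\in(0,1]$, $m\ge1$, satisfy $\sum_m\mu_m^2/m<\infty$. In $X=\ell^2$, there exist a weakly closed set $\Sc_X$ satisfying \eqref{eq:cone}, an element $u$, parameters $\gamma_m\ge0$ and corrections $\widetilde w_m\in\Sc_X$ such that \eqref{eq:quasi}, \eqref{eq:mu} and \eqref{eq:ass} hold, but $u_m$ does not converge to $u$.
\end{prpstn}

\begin{proof}
Let $\{e_m\}_{m\ge1}$ be the canonical basis and $h_m=e_1+\dots+e_m$. Define
$$
r_1=1,\qquad r_{m+1}=r_m\Big(1-\frac{\mu_m^2}{m+1}\Big)^{1/2},\qquad
p_m=\frac{r_m}{\sqrt m},\qquad f_{m-1}=p_mh_m ,
$$
and take $u=f_0$, $\widetilde w_m=f_{m-1}-f_m$ and $\Sc_X=\bigcup_m\xR\widetilde w_m$. Then $\Vert u-u_m\Vert=r_{m+1}$, which has a positive limit because $\sum_m\mu_m^2/m<\infty$.

We first check the properties of $\Sc_X$. If $x$ is orthogonal to $\Sc_X$, then $\langle x,f_m\rangle$ does not depend on $m$. Since $f_m\to0$ weakly, $x$ is orthogonal to all the $h_m$, and $x=0$. Thus \eqref{eq:cone} holds. The continuous linear forms $\varphi_k(x)=\sum_{j\le k}(x_j-x_{j+1})/p_j$ separate the points of $\ell^2$ and satisfy $\varphi_k(\widetilde w_m)=\delta_{km}$. Hence $\Sc_X=\{x:\varphi_j(x)\varphi_k(x)=0\text{ for all }j\ne k\}$, which is weakly closed.

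Next we estimate $s_n$. The vector $\widetilde w_m$ equals $p_{m+1}z_m$, where
$$
z_m=\frac{\theta_m}{m}h_m-e_{m+1},\qquad\theta_m=m\Big(\frac{p_m}{p_{m+1}}-1\Big).
$$
From $\sqrt{1+1/m}\le p_m/p_{m+1}\le1+1/m$, we get $\frac13\le\theta_m\le1$. Since $\Vert z_m\Vert^2=1+\theta_m^2/m$,
$$
\frac{\langle h_n,z_m\rangle^2}{\Vert z_m\Vert^2}\le\frac{n^2}{m(m+1)}\quad\text{if }n\le m,
\qquad
\frac{\langle h_n,z_m\rangle^2}{\Vert z_m\Vert^2}\le(1-\theta_m)^2\le\frac49\quad\text{if }n>m .
$$
Both bounds are at most $n/(n+1)$. Therefore $0<s_n^2\le r_n^2/(n+1)$ for all $n$, and in particular $0<\alpha_n<1$.

Finally, define $\gamma_m\ge0$ by $(1+\gamma_m)^2\alpha_m^2=1-\mu_m^2(1-\alpha_m^2)$, a number which lies in $[\alpha_m^2,1)$. Then \eqref{eq:mu} and \eqref{eq:ass} hold, and
$$
\Vert f_m\Vert^2=r_m^2-\frac{\mu_m^2r_m^2}{m+1}\le r_m^2-\mu_m^2s_m^2=(1+\gamma_m)^2\alpha_m^2r_m^2 ,
$$
which is \eqref{eq:quasi}.
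\end{proof}

\section{Conclusion}

The convergence theorem of \cite{BNZ} follows from inequality \eqref{eq:key}, used once to bound $b_m$ from below and once to bound it from above, and from a summation by parts. The argument needs no closedness assumption on $\Sc_X$ and gives an explicit bound on the number of iterations. For non-increasing $\{\mu_m\}$, condition \eqref{eq:div} is necessary and sufficient to guarantee convergence for all symmetric cones with dense span. Whether it can be relaxed for a particular low-rank format is not addressed here.

\begin{thebibliography}{99}

\bibitem{BNZ}
M.~Billaud-Friess, A.~Nouy, and O.~Zahm.
\newblock A tensor approximation method based on ideal minimal residual formulations for the solution of high-dimensional problems.
\newblock {\em ESAIM: Mathematical Modelling and Numerical Analysis}, 48(6):1777--1806, 2014. arXiv:1304.6126.

\bibitem{CEL}
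E.~Canc\`es, V.~Ehrlacher, and T.~Leli\`evre.
\newblock Convergence of a greedy algorithm for high-dimensional convex nonlinear problems.
\newblock {\em Mathematical Models and Methods in Applied Sciences}, 21(12):2433--2467, 2011.

\bibitem{DT}
R.~A. DeVore and V.~N. Temlyakov.
\newblock Some remarks on greedy algorithms.
\newblock {\em Advances in Computational Mathematics}, 5:173--187, 1996.

\bibitem{FN}
A.~Falc\'o and A.~Nouy.
\newblock Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces.
\newblock {\em Numerische Mathematik}, 121:503--530, 2012.

\bibitem{GL}
V.~V. Galatenko and E.~D. Livshits.
\newblock Generalized approximate weak greedy algorithms.
\newblock {\em Matematicheskie Zametki}, 78(2):186--201, 2005.

\bibitem{GN}
R.~Gribonval and M.~Nielsen.
\newblock Approximate weak greedy algorithms.
\newblock {\em Advances in Computational Mathematics}, 14(4):361--378, 2001.

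\bibitem{Jones}
L.~K. Jones.
\newblock On a conjecture of Huber concerning the convergence of projection pursuit regression.
\newblock {\em The Annals of Statistics}, 15(2):880--882, 1987.

\bibitem{LT}
E.~D. Livshits and V.~N. Temlyakov.
\newblock On convergence of weak greedy algorithms.
\newblock {\em Trudy Matematicheskogo Instituta imeni V.~A. Steklova}, 232:236--247, 2001.

\bibitem{Nov}
M.~Novikov.
\newblock A closed-form convergence criterion for the weak greedy algorithm.
\newblock arXiv:2606.14467, 2026.

\bibitem{ST}
A.~S. Spivak and V.~N. Temlyakov.
\newblock On weak greedy algorithms.
\newblock arXiv:2604.26064, 2026.

\bibitem{Tem2000}
V.~N. Temlyakov.
\newblock Weak greedy algorithms.
\newblock {\em Advances in Computational Mathematics}, 12:213--227, 2000.

\bibitem{Tem2011}
V.~N. Temlyakov.
\newblock {\em Greedy Approximation}.
\newblock Cambridge University Press, 2011.

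\bibitem{Tem2012}
V.~N. Temlyakov.
\newblock Greedy expansions in convex optimization.
\newblock arXiv:1206.0393, 2012.

\end{thebibliography}
\end{document}
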